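\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}
\title{A Short Proof of Sharp Distributional Bounds\\ in Triangular Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theorem 1 of Kim (2014a) gives eight bounds in a triangular system: lower and
upper bounds on the two marginal distributions of potential outcomes, on their
joint distribution, and on the distribution of treatment effects. It asserts
that all are sharp. The inequalities are true, but the last four are not sharp
in general, so the theorem cannot be proved as stated. I prove all eight
inequalities and, under the same assumptions, obtain the sharp bound in each
case. One argument does everything: Bonferroni's inequality gives validity, and
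a rotation of ranks gives sharpness. No duality or copula theorem is used. I also
correct the bounds under monotone treatment response.

\noindent\textbf{Keywords:} Partial Identification, Triangular Systems, Makarov
Bounds, Monotone Treatment Response

\noindent\textbf{JEL Classifications:} C14, C21.
\end{abstract}

\section{Introduction}

This paper concerns what can be learned about potential outcomes in the system
\begin{equation}\label{model}
Y=m(D,\varepsilon_D),\qquad D=\one[p(Z)\ge U].
\end{equation}
The outcome $Y$, the binary treatment $D$ and the instrument $Z$ are observed,
while the scalars $\varepsilon_0,\varepsilon_1,U$ are not. Put
$Y_d=m(d,\varepsilon_d)$ and $\Delta=Y_1-Y_0$. The targets are the marginal
distribution functions $F_0,F_1$, the joint distribution function $F$ of
$(Y_0,Y_1)$, and the distribution of treatment effects (DTE)
$F_\Delta(\delta)=P(\Delta\le\delta)$. They refer to the whole population, and
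the instrument need not have full support.

The marginal distributions are well understood. Imbens and Rubin (1997)
identified them for compliers, and Blundell et al.\ (2007) and Kitagawa (2021)
bounded them for the population. For the other parameters, the idea of
conditioning on the selection unobservable appears in Gautier and Hoderlein
(2011) and in Fan, Guerre and Zhu (2017), who treat identified conditional
marginals. Ober-Reynolds (2023) studies compliers by optimal transport. Tan,
Blanchet and Syrgkanis (2026) characterize the latent distributions compatible
with the data under limited support. Their Remark 3.3 suggests, without pursuing
it, a reduction of joint functionals to transport problems on intervals of $U$.
I use this conditioning idea as well.

For known marginals, the DTE bounds are due to Makarov (1982) and R\"uschendorf
(1982). Frank, Nelsen and Schweizer (1987) gave a copula proof, and Zhang and
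Richardson (2024) settled the questions raised by atoms and by attainment. Kim
(2014a) carries these bounds and the Fr\'echet--Hoeffding bounds over to
\eqref{model}. That paper bounds the counterfactual probabilities, treats each
parameter separately on the treated and the untreated, and intersects over the
values of $Z$.

The contribution here is a single short proof of a corrected form of Kim's main
result, Theorem 1 of that paper. Every target is the probability of a monotone
subset of the plane, and so is its complement. It is therefore enough to minimize
the probability of one such set. One coupling does this, with or without atoms.
The classical sharpness theorems are not assumed. The only background facts used
are the existence of conditional distributions and the quantile transform.

The outcome is as follows. All eight of Kim's inequalities hold, and the four
marginal bounds are sharp. The four bounds on $F$ and $F_\Delta$ can be strictly
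improved, and Theorem \ref{T1} gives their sharp replacements. As a supplement,
Theorem \ref{T2} gives sharp bounds under monotone treatment response, replacing
Kim's Theorem 3. Kim's Theorem 2, on quadrant dependence, is false even as an
inequality. I do not replace it, and I do not treat the corollaries on stochastic
monotonicity.

Section \ref{s2} sets up the problem and Section \ref{s3} derives the bounds.
Section \ref{s4} compares them with the earlier ones, Section \ref{s5} gives the
counterexamples, and Section \ref{s6} concludes. The Appendix contains the
theorems and the proofs.

\section{Basic Model and Assumptions}\label{s2}

\subsection{Model}

Normalize $U$ to be uniform on $(0,1)$, so that $p(z)=P(D=1\mid Z=z)$. The
assumptions are those of Kim (2014a).
\begin{description}
\item[M.1] Each $m(d,\cdot)$ is strictly increasing.
\item[M.2] Each $\varepsilon_d$ is absolutely continuous.
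\item[M.3] $Z$ is independent of $(\varepsilon_0,\varepsilon_1,U)$.
\item[M.4] $p$ is nonconstant and continuous on the support $\mathcal Z$ of $Z$
(discrete coordinates carry the discrete topology).
\end{description}
Assumptions M.1 and M.2 say exactly that $Y_0$ and $Y_1$ are atomless. Indeed, if
$F_d$ is continuous, take $\varepsilon_d=\Phi^{-1}(F_d(Y_d))$ and
$m(d,\cdot)=F_d^{-1}\circ\Phi$, with $\Phi$ the normal distribution function. So
a \emph{structure} is a law of $(Y_0,Y_1,U)$ with atomless outcomes and uniform
$U$, taken independent of $Z$. It is \emph{compatible} if it generates the
observed law of $(Y,D,Z)$. The model is assumed to be correctly specified.

Let $T$ be the closure of $p(\mathcal Z)$, and put $a=\min T$, $b=\max T$ and
\[
O_0=\{U>a\},\qquad O_1=\{U\le b\},\qquad C=O_0\cap O_1 .
\]
Thus $O_d$ is the group in which $Y_d$ can be observed, and $C$ is the group of
compliers. I write $\E[X;G]=\E[X\one_G]$ and $x^+=\max\{x,0\}$.

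\subsection{Objects of Interest and Assumptions}

Bounds on $F_d(y)$, $F(y_0,y_1)$ or $F_\Delta(\delta)$ are \emph{sharp} if they
are the infimum and supremum of that number over compatible structures. A mixture
of compatible structures is compatible, so every value strictly between sharp
bounds occurs. The only further assumption considered in Section \ref{s3} is
\begin{description}
\item[MTR] (monotone treatment response) $Y_0\le Y_1$ almost surely.
\end{description}

To state Kim's bounds, put
\[
L_d^G(y)=P(\{Y_d\le y\}\cap G\cap O_d),\qquad
H_d^G(y)=L_d^G(y)+P(G\setminus O_d).
\]
For $z\in\mathcal Z$, let $\sum_G$ run over the two groups $\{U\le p(z)\}$ and
$\{U>p(z)\}$. On the first, $(L_0^G,H_0^G)$ is Kim's
$(L_{01}^{wst},U_{01}^{wst})$. On the second, $(L_1^G,H_1^G)$ is Kim's
$(L_{10}^{wst},U_{10}^{wst})$. The bounds in Kim's Theorem 1 are
\begin{equation}\label{kim}
\begin{gathered}
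\sup_z\sum_G L_d^G(y)\le F_d(y)\le\inf_z\sum_G H_d^G(y),\\
\sup_z\sum_G\bigl(L_0^G(y_0)+L_1^G(y_1)-P(G)\bigr)^+\le F(y_0,y_1)
\le\inf_z\sum_G\min_d H_d^G(y_d),\\
\sup_z\sum_G\sup_y\bigl(L_1^G(y)-H_0^G(y-\delta)\bigr)^+\le F_\Delta(\delta)
\le1-\sup_z\sum_G\sup_y\bigl(L_0^G(y-\delta)-H_1^G(y)\bigr)^+ .
\end{gathered}
\end{equation}

\subsection{Classical Bounds}

Call a Borel set $B\subset\R^2$ \emph{monotone} if, possibly after changing the
sign of one or both coordinates,
\begin{equation}\label{nw}
(x,y)\in B,\quad x'\le x,\quad y'\ge y\quad\Longrightarrow\quad(x',y')\in B.
\end{equation}
The sets defining $F_0,F_1,F,F_\Delta$ are monotone, and so are their
complements. Throughout, $I$ and $J$ are intervals, possibly empty or equal to
$\R$.

If $Y_d$ has law $\mu_d$, Bonferroni's inequality gives
\begin{equation}\label{bonf}
P((Y_0,Y_1)\in B)\ \ge\ \theta:=\sup_{I\times J\subset B}\{\mu_0(I)+\mu_1(J)-1\}.
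\end{equation}
Here $\theta\ge0$, as $I=\emptyset$, $J=\R$ shows. Let $Q_d$ be the
left-continuous quantile function of $\mu_d$, and let $V$ be uniform on $(0,1)$.
The next lemma shows that \eqref{bonf} cannot be improved.

\begin{lemma}\label{L1}
Let $B$ satisfy \eqref{nw}. Suppose that $t>\theta$, or that $t=\theta$ and $B$
is open. Then the pair $\bigl(Q_0(V),\,Q_1((V-t)\bmod1)\bigr)$ has marginals
$\mu_0,\mu_1$ and lies in $B$ with probability at most $t$.
\end{lemma}

This one statement contains the sharpness of both Fr\'echet--Hoeffding bounds and
both Makarov bounds. I claim no novelty for the value $\theta$, which is an
instance of the duality of Strassen (1965). Piecewise monotone couplings of this
kind are also standard; see R\"uschendorf (1982), Frank et al.\ (1987) and
Pinelis (2019).

\section{Sharp Bounds}\label{s3}

\subsection{Worst Case Bounds}

The instrument compares $U$ only with points of $T$. So round $U$ up to the
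\emph{stratum}
\[
S=\min\{t\in T\cup\{1\}:t\ge U\}.
\]
For $t\in T$, the events $\{U\le t\}$ and $\{S\le t\}$ coincide. The
always-takers $\{U\le a\}$ form one stratum and the never-takers $\{U>b\}$ form
another.

\begin{lemma}\label{L2}
Under M.1--M.4, a structure is compatible if and only if, for $d=0,1$, it gives
$(Y_d,S)$ the true law on the event $O_d$.
\end{lemma}

Hence the conditional law $\mu_d(\cdot\mid s)$ of $Y_d$ given $S=s$ is identified
on $O_d$. Denote its distribution and quantile functions by $F_d(\cdot\mid s)$
and $Q_d(\cdot\mid s)$. If $T$ is finite, these are the usual complier
distributions for consecutive values of the propensity score. Outside $O_d$, put
$\mu_d(I\mid s)=\one[I=\R]$, which is a lower bound on the unknown probability.
Define the \emph{score} of a rectangle, and the best score in $B$, by
\[
h_{I\times J}(s)=\mu_0(I\mid s)+\mu_1(J\mid s)-1,\qquad
\ell_B(s)=\sup_{I\times J\subset B}h_{I\times J}(s).
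\]
The main result is that, for every monotone $B$,
\begin{equation}\label{main}
\inf_{\text{compatible structures}}P((Y_0,Y_1)\in B)=\E[\ell_B(S)].
\end{equation}
To reach this value, rotate the ranks within each complier stratum, and move the
missing outcome far away in the other two strata. Upper bounds follow by taking
complements. Theorem \ref{T1} in the Appendix lists the resulting formulas.

\subsection{Monotone Treatment Response}

Lemma \ref{L2} applies equally under MTR, but the rotation may violate
$Y_0\le Y_1$. The following lemma takes its place. Given distribution functions
$F_0\ge F_1$, put
\begin{align*}
c&=\inf_{y_0\le y\le y_1}\{F_0(y)-F_1(y)\},\\
\alpha(\delta)&=\sup\sum_k\{F_1(v_k)-F_0(u_k)\},\\
\beta(\delta)&=\sup\sum_k\{F_0(v_k)-F_0(u_k)-F_1(v_k+\delta)+F_1(u_k)\}.
\end{align*}
Both suprema run over finite, possibly empty, families of disjoint intervals
$(u_k,v_k]$. For $\alpha(\delta)$ the intervals must have length at most $\delta$.

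\begin{lemma}\label{L3}
Among couplings of $F_0$ and $F_1$ satisfying MTR:
\begin{enumerate}
\item[(i)] for $y_0<y_1$, $F(y_0,y_1)$ has minimum $F_0(y_0)-c$ and maximum
$\min_dF_d(y_d)$;
\item[(ii)] for $\delta>0$, $P(\Delta<\delta)$ has minimum $\alpha(\delta)$;
\item[(iii)] for $\delta\ge0$, $P(\Delta>\delta)$ has minimum $\beta(\delta)$.
\end{enumerate}
\end{lemma}

Part (i) is known (Arnold, Molchanov and Ziegel 2020), and my coupling for it is
essentially that of Nutz and Wang (2022, Section 4). The formula in (ii) is due
to Kim (2014b), who used transport duality with infinite costs. C\^ot\'e and Wang
(2026) solve both DTE problems by greedy algorithms for atomic marginals,
followed by limits. The proof here builds the couplings directly, for arbitrary
marginals. Theorem \ref{T2} in the Appendix gives the population bounds.

\section{Discussion}\label{s4}

The bounds \eqref{kim} use one rectangle for all strata on the same side of
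$p(z)$, whereas \eqref{main} chooses a rectangle for each stratum. A marginal
distribution has only one relevant rectangle, so nothing is lost. For $F$ and
$F_\Delta$ the best rectangle can vary, and optimizing over $z$ need not recover
the loss. The proof in Kim (2014a) takes the intersection over $z$ to be sharp,
and this is the step that fails.

Sharpness of the lower DTE bound has to be understood as an infimum. Let each
$Y_d$ be uniform on $(0,1)$ and independent of $U$. The sharp lower bound on
$F_\Delta(0)$ is $0$. It is not attained, since $\Delta$ has mean zero on $C$.
This is the phenomenon in Example 12 of Zhang and Richardson (2024).

Kim's Theorem 2 assumes that $Y_0,Y_1$ are positively quadrant dependent given
$U$ (CPQD). Its proof applies Chebyshev's integral inequality to the functions
$u\mapsto P(Y_d\le y_d\mid U=u)$. That requires them to be comonotone, which CPQD
does not imply.

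\section{Numerical Examples}\label{s5}

Let $p(Z)$ take the values $\frac14,\frac12,\frac34$, so there are four strata of
mass $\frac14$. Let $W$ be uniform on $(0,1)$ and $\xi$ a fair sign, with
$W,\xi,U,Z$ independent. Set
\[
(Y_0,Y_1)=\begin{cases}
(W+1,\ W+2),&\frac14<U\le\frac12,\\
(W,\ W+3),&\frac12<U\le\frac34,\\
(W+10\xi,\ W+10\xi),&\text{otherwise}.
\end{cases}
\]
Assumptions M.1--M.4 and MTR hold. The worst case bounds are as follows.
\begin{center}
\begin{tabular}{l|ccc|c|c}\hline\hline
&\multicolumn{3}{c|}{Term in \eqref{kim} at $p(z)=$}&&\\
&$1/4$&$1/2$&$3/4$&Bound \eqref{kim}&Sharp bound\\\hline
Lower, $F(4,4)$&$3/8$&$1/4$&$3/8$&$3/8$&$1/2$\\
Upper, $F(1,3)$&$1/2$&$1/2$&$1/2$&$1/2$&$1/4$\\
Lower, $F_\Delta(4)$&$3/8$&$1/4$&$3/8$&$3/8$&$1/2$\\
Upper, $F_\Delta(0)$&$5/8$&$3/4$&$5/8$&$5/8$&$1/2$\\\hline
\end{tabular}
\end{center}

The entries can be checked from the scores of the four strata, using Part 4 of
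the proof of Theorem \ref{T1}. In rows 1, 3 and 4, the rectangles
$(-\infty,4]^2$, $[0,\infty)\times(-\infty,4]$ and $(-\infty,2]\times(2,\infty)$,
respectively, have scores $(-\frac12,1,1,-\frac12)$. No admissible rectangle does
better in \eqref{kim}: the outer strata never score above $0$, and both score
$-\frac12$ whenever an inner stratum scores above $0$. In row 2, the two maximal
rectangles $(1,\infty)\times\R$ and $\R\times(3,\infty)$ have scores
$(0,1,0,\frac12)$ and $(\frac12,0,1,0)$. Thus all four sharpness claims fail.

The same data refute the other two theorems. Under MTR, the upper bound on
$F(1,3)$ in Kim's Theorem 3 is $\min\{\frac12,\frac38,\frac12\}=\frac38$, although
$F(1,3)\le\frac14$. Next, replace the unobserved outcome in each outer stratum by
the observed one plus $20$. The data do not change. CPQD holds, because the
outcomes are comonotone given $U$, and now $F(1,3)=0$. But the lower bound in
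Kim's Theorem 2 is at least its term at $p(z)=\frac14$, which is
\[
P(Y_0\le1\mid U>\tfrac14)\,P(Y_1\le3,\ \tfrac14<U\le\tfrac34)=\tfrac18 .
\]

Finally, the Makarov upper bound, which Kim retains under MTR, is not sharp there
even with known marginals. Let $Y_0$ be uniform on $(0,1)\cup(10,11)$ and $Y_1$ on
$(5,6)\cup(15,16)$. MTR forces $\Delta>4$, so $F_\Delta(1)=0$, while the Makarov
bound is $\frac12$.

\section{Conclusion}\label{s6}

Rounding $U$ to the support of the propensity score isolates what the data
reveal. After that, one inequality and one coupling give all the sharp worst case
bounds, and the bounds of Kim (2014a) follow by exchanging a supremum with an
expectation.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arnold, S., I. Molchanov and J. Ziegel (2020). Bivariate distributions with
ordered marginals. \emph{J. Multivariate Anal.} 177.
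\item Blundell, R., A. Gosling, H. Ichimura and C. Meghir (2007). Changes in the
distribution of male and female wages accounting for employment composition using
bounds. \emph{Econometrica} 75.
\item C\^ot\'e, B. and R. Wang (2026). Probability of worthwhile effect of
monotone-response treatments. arXiv:2607.14414.
\item Fan, Y., E. Guerre and D. Zhu (2017). Partial identification of functionals
of the joint distribution of ``potential outcomes''. \emph{J. Econometrics} 197.
\item Frank, M., R. Nelsen and B. Schweizer (1987). Best-possible bounds for the
distribution of a sum---a problem of Kolmogorov. \emph{Probab. Theory Related
Fields} 74.
\item Gautier, E. and S. Hoderlein (2011). A triangular treatment effect model
with random coefficients in the selection equation. arXiv:1109.0362.
\item Imbens, G. and D. Rubin (1997). Estimating outcome distributions for
compliers in instrumental variables models. \emph{Rev. Econ. Stud.} 64.
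\item Kim, J. H. (2014a). Partial identification of distributional parameters in
triangular systems. arXiv:1411.2056.
\item Kim, J. H. (2014b). Identifying the distribution of treatment effects under
support restrictions. arXiv:1410.5885.
\item Kitagawa, T. (2021). The identification region of the potential outcome
distributions under instrument independence. \emph{J. Econometrics} 225.
\item Makarov, G. (1982). Estimates for the distribution function of a sum of two
random variables when the marginal distributions are fixed. \emph{Theory Probab.
Appl.} 26.
\item Nutz, M. and R. Wang (2022). The directional optimal transport. \emph{Ann.
Appl. Probab.} 32.
\item Ober-Reynolds, D. (2023). Estimating functionals of the joint distribution
of potential outcomes with optimal transport. arXiv:2311.09435.
\item Pinelis, I. (2019). On optimal upper bound on the tail probability for sums
of random variables. \emph{Teor. Veroyatnost. i Primenen.} 64.
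\item R\"uschendorf, L. (1982). Random variables with maximum sums. \emph{Adv.
Appl. Probab.} 14.
\item Strassen, V. (1965). The existence of probability measures with given
marginals. \emph{Ann. Math. Statist.} 36.
\item Tan, J., J. Blanchet and V. Syrgkanis (2026). Partial identification of
policy-relevant treatment effects with instrumental variables via optimal
transport. arXiv:2604.12263.
\item Zhang, Z. and T. Richardson (2024). Bounds on the distribution of a sum of
two random variables: revisiting a problem of Kolmogorov with application to
individual treatment effects. arXiv:2405.08806.
\end{list}

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{L1}}

The marginals are right because $(V-t)\bmod1$ is uniform. If
$(Q_0(v),Q_1(w))\in B$, then $B$ contains the rectangle
$(-\infty,Q_0(v)]\times[Q_1(w),\infty)$, so
\begin{equation}\label{vw}
\theta\ge v+(1-w)-1=v-w.
\end{equation}
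Suppose the pair lies in $B$ and $V>t$. Taking $v=V$ and $w=V-t$ gives
$\theta\ge t$. If $B$ is open, left-continuity of $Q_1$ allows a slightly smaller
$w$, which gives $\theta>t$. Either way the hypothesis is contradicted. So the
pair lies in $B$ only if $V\le t$. \qed

\medskip\noindent\emph{Measurability.} The number $\theta$ is the supremum of $0$
and the differences $v-w$ in \eqref{vw} with $v,w$ rational. Indeed, let
$I\times J\subset B$, $v<\mu_0(I)$ and $1-w<\mu_1(J)$. Then $I$ has a point
$\ge Q_0(v)$ and $J$ has a point $\le Q_1(w)$, so $(Q_0(v),Q_1(w))\in B$. In
particular, $\ell_B$ is measurable.

\subsection*{Proof of Lemma \ref{L2}}

By M.3, for Borel sets $A$,
\begin{align*}
P(Y\in A,D=1\mid Z=z)&=P(Y_1\in A,\ U\le p(z)),\\
P(Y\in A,D=0\mid Z=z)&=P(Y_0\in A,\ U>p(z)).
\end{align*}
The right sides are continuous in $p(z)$, and hence in $z$. So two structures
generate the same data exactly when they agree on $P(Y_1\in A,S\le t)$ and
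$P(Y_0\in A,S>t)$ for all $A$ and all $t\in T$. Since $S\in T\cup\{1\}$, this
says that they agree on the law of $(Y_1,S)$ on $O_1$ and on the law of $(Y_0,S)$
on $O_0$. \qed

\subsection*{Theorem \ref{T1}}

\begin{theorem}\label{T1}
Assume M.1--M.4.
\begin{enumerate}
\item[(i)] Equation \eqref{main} holds for every monotone $B$. The infimum is
attained if $B$ is open.
\item[(ii)] The sharp lower and upper bounds are
\begin{align*}
F_d^L(y)&=P(\{Y_d\le y\}\cap O_d),\qquad F_d^U(y)=F_d^L(y)+1-P(O_d),\\
F^L(y_0,y_1)&=\E\bigl[(F_0(y_0\mid S)+F_1(y_1\mid S)-1)^+;C\bigr],\\
F^U(y_0,y_1)&=P(Y_1\le y_1,U\le a)+\E\bigl[\min_dF_d(y_d\mid S);C\bigr]
+P(Y_0\le y_0,U>b),\\
F_\Delta^L(\delta)&=\E\bigl[\sup_y\{F_1(y\mid S)-P(Y_0<y-\delta\mid S)\};C\bigr],\\
F_\Delta^U(\delta)&=1-\E\bigl[\sup_y\{F_0(y-\delta\mid S)-F_1(y\mid S)\};C\bigr].
\end{align*}
All are attained, except possibly $F_\Delta^L(\delta)$.
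\item[(iii)] All the inequalities \eqref{kim} hold, and those for $F_0$ and $F_1$
are sharp.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1. Validity.} Take any compatible structure and apply \eqref{bonf}
given $S$. By Lemma \ref{L2}, $P((Y_0,Y_1)\in B\mid S)\ge\ell_B(S)$ almost surely.
Take expectations.

\medskip\noindent\textbf{Part 2. Sharpness.} Changing the sign of an outcome
preserves atomlessness and the criterion of Lemma \ref{L2}, so assume \eqref{nw}.
Fix $\eta>0$, or $\eta=0$ if $B$ is open. Start from the true structure, draw an
independent uniform $V$, keep $U$, and redefine the outcomes as follows.

On $C$, take $Q_0(V\mid S)$ and $Q_1((V-t)\bmod1\mid S)$, with
$t=\ell_B(S)+\eta$. By Lemma \ref{L1}, $B$ has conditional probability at most
$\ell_B(S)+\eta$.

On $\{U\le a\}$, keep $Y_1$ and replace $Y_0$ by $N+V$. Here $N$ is the least
integer $n\ge0$ with $(n,Y_1)\notin B$, and $N=0$ if there is none. By \eqref{nw},
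the new pair lies in $B$ only if $Y_1$ lies in the interval
$J=\{y:\R\times\{y\}\subset B\}$. This has conditional probability
$h_{\R\times J}(S)\le\ell_B(S)$. On $\{U>b\}$, symmetrically, keep $Y_0$ and
replace $Y_1$ by $-N-V$, with $N$ defined by $(Y_0,-n)\notin B$.

The law of $(Y_d,S)$ on $O_d$ is unchanged. Outside $O_d$ the new $Y_d$ is an
integer plus or minus $V$, so it has no atoms. By Lemma \ref{L2} this is a
compatible structure, and it gives $B$ probability at most $\E[\ell_B(S)]+\eta$.
This proves (i).

\medskip\noindent\textbf{Part 3. The formulas.} Every nonempty rectangle in $B$
lies in one of the following, where $r$ ranges over $\R$.
\begin{center}
\begin{tabular}{l|l}
Event&Rectangles\\\hline
$Y_0\le y$ (likewise $Y_0>y$, and $Y_1$)&$(-\infty,y]\times\R$\\
$Y_0\le y_0$ and $Y_1\le y_1$&$(-\infty,y_0]\times(-\infty,y_1]$\\
$Y_0>y_0$ or $Y_1>y_1$&$(y_0,\infty)\times\R$,\quad$\R\times(y_1,\infty)$\\
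$\Delta\le\delta$&$[r-\delta,\infty)\times(-\infty,r]$\\
$\Delta>\delta$&$(-\infty,r-\delta]\times(r,\infty)$,\quad
$(-\infty,r-\delta)\times[r,\infty)$
\end{tabular}
\end{center}
The very last rectangle can be ignored, since its score is the left limit in $r$
of the score of the one before it. Outside $C$, a rectangle with neither side
equal to $\R$ scores at most $0$. Substituting in \eqref{main} gives the formulas
in (ii). The set for $\Delta>\delta$ is open. The sets in the first three rows
differ from their monotone interiors only on horizontal or vertical lines, which
are null under every structure. Attainment therefore follows from (i).

\medskip\noindent\textbf{Part 4. Kim's bounds.} For each $z$,
\begin{equation}\label{swap}
\sum_G\ \sup_{I\times J\subset B}\E[h_{I\times J}(S);G]\ \le\ \E[\ell_B(S)].
\end{equation}
By definition,
\[
\E[\mu_d((-\infty,y]\mid S);G]=L_d^G(y),\qquad
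\E[\mu_d((y,\infty)\mid S);G]=P(G)-H_d^G(y).
\]
The endpoint $y$ is immaterial here because $Y_d$ is atomless. With the
rectangles of Part 3, the left side of \eqref{swap} is thus the term at $z$ in the
corresponding lower bound of \eqref{kim}. For a complement, it is one minus the
term in the upper bound. This proves \eqref{kim}. For a marginal, one rectangle
is best in every stratum, so \eqref{swap} is an equality.
\end{proof}

\subsection*{Proof of Lemma \ref{L3}}

\textbf{Part 1. Validity.} The maximum in (i) is an obvious upper bound, and the
quantile coupling attains it and satisfies MTR. For $y_0\le y\le y_1$,
\[
P(Y_0\le y_0,Y_1>y_1)\le P(Y_0\le y<Y_1)=F_0(y)-F_1(y),
\]
which gives the lower bound in (i). Let $w(u,v)$ denote the summand in $\alpha$
or in $\beta$. Under MTR we have, respectively,
\begin{align*}
w(u,v)&\le P(Y_0>u,\ Y_1\le v)\le P(u<Y_0\le v,\ \Delta<\delta),\\
w(u,v)&=P(u<Y_0\le v)-P(u<Y_1\le v+\delta)\le P(u<Y_0\le v,\ \Delta>\delta).
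\end{align*}
Summing over disjoint intervals gives the lower bounds in (ii) and (iii).

\medskip\noindent\textbf{Part 2. Attainment.} In each case I split
$F_d=\Lambda_d+R_d$ into nonnegative nondecreasing functions with
$\Lambda_0(\infty)=\Lambda_1(\infty)$. Such functions are automatically
right-continuous and vanish at $-\infty$. Couple $\Lambda_0$ with $\Lambda_1$ by
quantiles, do the same for $R_0$ and $R_1$, and add the two measures. On the $R$
part, $R_1(\cdot+r)\le R_0$ gives $\Delta\ge r$, and $R_0\le R_1(\cdot+r)$ gives
$\Delta\le r$. On the $\Lambda$ part, $\Lambda_1\le\Lambda_0$ gives $\Delta\ge0$.

For (i), take
\[
\Lambda_0(t)=(F_0(\min\{t,y_0\})-F_0(y_0)+c)^+,\qquad
\Lambda_1(t)=\min\{(F_1(t)-F_1(y_1))^+,c\}.
\]
Both have mass $c$, and this part lives on $\{Y_0\le y_0,Y_1>y_1\}$. We have
$R_0(t)=\min\{F_0(t),F_0(y_0)-c\}$ for $t\le y_0$, and $R_0=F_0-c$ afterwards.
Also $R_1=F_1$ up to $y_1$, and $R_1(t)=\max\{F_1(y_1),F_1(t)-c\}$ afterwards. The
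definition of $c$ gives $R_1\le R_0$, so MTR holds.

Let $d=1$ in (ii) and $d=0$ in (iii). Define $\Lambda_d(t)$ as the supremum
$\alpha(\delta)$ or $\beta(\delta)$, restricted to families inside $(-\infty,t]$.
In both cases $w(u,v)\le F_d(v)-F_d(u)$, and $w(u,v)-w(u,r)\le F_d(v)-F_d(r)$ for
$u<r<v$. So $\Lambda_d\le F_d$, and cutting such a family at $r<t$ loses at most
$F_d(t)-F_d(r)$. Hence $\Lambda_d$ and $R_d=F_d-\Lambda_d$ are nonnegative and
nondecreasing. It remains to split the other marginal.

For (ii), appending $(t,t+\delta]$ to a family gives
$R_1(t+\delta)\le F_0(t)-\Lambda_1(t)$. Put
\[
R_0(t)=\inf_{u\ge t}\{F_0(u)-\Lambda_1(u)\},\quad\text{so that}\quad
\Lambda_0(t)=\sup_{u\in\R}\{\Lambda_1(u)-(F_0(u)-F_0(t))^+\}.
\]
Both are nondecreasing. Moreover $R_1(t+\delta)\le R_0(t)$ and
$\Lambda_1\le\Lambda_0\le\Lambda_1(\infty)$. Thus MTR holds, and $\Delta\ge\delta$
outside a part of mass $\alpha(\delta)$.

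For (iii), put
\[
\Lambda_1(t)=\sup_{u\le t}\{F_1(u)-R_0(u)\},\quad\text{so that}\quad
R_1(t)=\inf_{u\in\R}\{R_0(u)+(F_1(t)-F_1(u))^+\}.
\]
Both are nonnegative and nondecreasing. We have $\Lambda_1\le\Lambda_0$ because
$F_1\le F_0$, and $R_1\le R_0$ by taking $u=t$. The masses therefore match, and
MTR holds. Finally,
\[
R_0(t)\le R_0(u)+(F_1(t+\delta)-F_1(u))^+\qquad\text{for all }u.
\]
For $u\ge t$ this is monotonicity, and for $u<t$ it follows by appending $(u,t]$
to a family. Hence $R_0(t)\le R_1(t+\delta)$, and $\Delta\le\delta$ outside a part
of mass $\beta(\delta)$. \qed

\medskip\noindent\emph{Measurability.} By right-continuity, the supremum defining
$\Lambda_d(t)$ may be restricted to endpoints in the grids $t+(\delta/n)\mathbb Z$,
$n\ge1$, or $t+\mathbb Z/n$ if $\delta=0$. Rounding endpoints up to such a grid
preserves all the constraints. The other extrema may be restricted to rational
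points and the ends of their ranges. So the couplings depend measurably on any
parameter on which $F_0,F_1$ do.

\subsection*{Theorem \ref{T2}}

Let $c(S)$, $\alpha(\delta\mid S)$ and $\beta(\delta\mid S)$ be computed from
$F_0(\cdot\mid S)$ and $F_1(\cdot\mid S)$.

\begin{theorem}\label{T2}
Assume M.1--M.4 and MTR. The bounds $F_0^U$, $F_1^L$ and, for $y_0<y_1$, $F^U$ of
Theorem \ref{T1} remain sharp. For $y_0<y_1$ and $\delta\ge0$, the other sharp
bounds are
\begin{align*}
F_0^L(y)&=P(Y_0\le y,U>a)+P(Y_1\le y,U\le a),\\
F_1^U(y)&=P(Y_1\le y,U\le b)+P(Y_0\le y,U>b),\\
F^L(y_0,y_1)&=P(Y_1\le y_0,U\le a)+\E[F_0(y_0\mid S)-c(S);C],\\
F_\Delta^L(\delta)&=\inf_{\delta'>\delta}\E[\alpha(\delta'\mid S);C],\qquad
F_\Delta^U(\delta)=1-\E[\beta(\delta\mid S);C].
\end{align*}
For $y_0\ge y_1$ we have $F(y_0,y_1)=F_1(y_1)$, and for $\delta<0$ we have
$F_\Delta(\delta)=0$.
\end{theorem}

\begin{proof}
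The last sentence is immediate from MTR. Since
$F_\Delta(\delta)=\inf_{\delta'>\delta}P(\Delta<\delta')$ and infima commute, the
lower DTE bound reduces to minimizing $P(\Delta<\delta')$. By Lemma \ref{L2} we
may optimize in each stratum separately. On $C$ the marginals are fixed and
satisfy $F_0(\cdot\mid S)\ge F_1(\cdot\mid S)$, so Lemma \ref{L3} applies.

In the other two strata, fix the observed outcome. The indicator of each event in
question is a monotone function of $\Delta\ge0$. Its extremes therefore occur at
$\Delta=0$ and at all large $\Delta$. They are attained by taking $\Delta$ to be
$0$ or a large integer depending on the observed outcome, and both choices leave
the missing outcome atomless. Adding the contributions of the strata gives the
formulas.
\end{proof}

\end{document}
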